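\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{framed}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{{\rm CR}}
\newcommand{\PFS}{{\rm PFS}}
\newcommand{\EOC}{{\rm EOC}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\begin{center}
{\Large Optimal Computing Budget Allocation Makes\\[3pt] Epsilon-Greedy Nearly Optimal for Cumulative Regret}
\\\vspace{12pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal computing budget allocation (OCBA) is a method for selecting the best of $k$ designs. Li and Gao proposed to use it for cumulative regret by placing it inside Epsilon-Greedy: explore with probability $h_t/t$, where $h_t$ is estimated from the data, and let OCBA choose the design to explore. We determine how close this scheme can come to the Lai--Robbins bound for Gaussian samples with known variances. We first show that the published $h_t$, claimed to attain the bound, gives regret $t^{1-o(1)}$ on every instance. We then give a corrected rate whose regret is asymptotically $\theta[(1+\sqrt\omega)^2+1/L]$ times the bound. Here $\theta>1$ is arbitrary, $\omega$ is the largest OCBA share among the non-best designs, and $L\log t$ is the total exploration that the bound requires. With $\theta=1+1/k$, the ratio tends to one as the number of competitive designs grows. Among rates computed from the sample means and bounded by a fixed multiple of $1+L$, an excess of order $\sqrt\omega+1/L$ is unavoidable at every instance. The gain is due to OCBA: if the explored design is instead drawn at random, with probabilities computed from the sample means, a factor arbitrarily close to four remains even on instances with small $\omega$.
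\end{abstract}

\section{Introduction}\label{sec1}

In ranking and selection, the mean performance of finitely many system designs is learned from costly samples. The OCBA method \cite{chen2000,glynn2004} prescribes how to divide these samples. Its best-known rule is that a non-best design should receive a number of samples proportional to its variance divided by its squared gap to the best design.

Three measures are used to judge a sampling algorithm. The probability of false selection (PFS) and the expected opportunity cost (EOC) concern the design selected at the end. The cumulative regret (CR) charges for every sample taken from a non-best design. Under the first two measures, convergence to the OCBA proportions is now known not to guarantee the rate of the corresponding static allocation \cite{wu2018,liwan2026}. This paper concerns the third.

Lai and Robbins \cite{lai1985} showed that CR must grow at least logarithmically, and identified how many samples each non-best design needs. For Gaussian samples these numbers stand exactly in the OCBA ratios. Li and Gao \cite{ligao2022} proposed a simple way to bring OCBA to this setting. Their OCBA-1-UM and OCBA-2-UM Algorithms take an OCBA step with probability $h_t/t$ and otherwise sample the estimated best design, where $h_t$ estimates the total exploration required by the lower bound. They stated that both algorithms attain that bound.

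Such a result would be notable beyond OCBA, because Epsilon-Greedy is generally regarded as inefficient \cite{chan2020}. Its classical logarithmic guarantee \cite{auer2002} needs a known lower bound on the smallest gap, and its constant can exceed the Lai--Robbins constant by an arbitrarily large factor. Tuning the rate by model selection gives polynomial regret bounds \cite{pacchiano2020}. Exploration probabilities based on estimated gaps are used in EXP3++, with a bound of order $(\log t)^2$ \cite{seldin2017}. Algorithms that do attain the lower bound, such as those in \cite{cappe2013,honda2015}, keep comparing the evidence against each design with a threshold close to $\log t$. Epsilon-Greedy makes no such comparison, so it never makes up for exploration that it has missed. For another simple class, the explore-then-commit strategies, the price of simplicity is a factor of two with two Gaussian designs \cite{garivier2016}.

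We ask what the price is for Epsilon-Greedy, and whether OCBA lowers it. Let $L\log t$ be the total number of non-best samples in the Lai--Robbins bound, and let $\omega$ be the largest share of one design in this total. Our contributions are the following.
\begin{itemize}
\item We show that both algorithms of \cite{ligao2022} have regret at least $t\exp(-C\sqrt{\log t})$ on every instance (Theorem \ref{thm-um}).

\item We give an explicit rate for which OCBA-guided Epsilon-Greedy has regret asymptotically equal to $\theta[(1+\sqrt\omega)^2+1/L]$ times the Lai--Robbins bound, for any chosen $\theta>1$ (Theorem \ref{thm-main}). This is the main result. It needs no knowledge of the gaps and allows ties among the non-best designs. For $k$ designs with comparable gaps and variances, the ratio can be made $1+O(k^{-1/2})$. To our knowledge, no earlier Epsilon-Greedy algorithm with an estimated rate has been proved to approach the bound.

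\item We prove that the excess $\sqrt\omega+1/L$ has the best possible order at every instance, and that the factor $4$ at $\omega=1$ cannot be lowered uniformly (Theorem \ref{thm-lower}).

\item We prove that a random choice of the explored design cannot replace OCBA. It loses a factor close to four on instances where OCBA loses almost nothing (Theorem \ref{thm-random}).
\end{itemize}

Section \ref{sec2} describes the algorithms and the measures. Section \ref{sec3} gives the lower bounds. Section \ref{sec4} presents the new rate and its analysis, and Section \ref{sec5} concludes. All proofs are in the appendix.

\section{Problem Statement}\label{sec2}

\subsection{Optimality Conditions}

The following notation is used throughout.

\medskip
\begin{tabular}{ll}
$k$ & number of designs, $k\ge2$;\\
$X_{i,n}$ & $n$-th sample of design $i$, distributed as $\mathcal N(\mu_i,\sigma_i^2)$;\\
$\bar X_{i,n}$ & average of $X_{i,1},\dots,X_{i,n}$;\\
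$\U$ & set of instances $\mu\in\mathbb R^k$ with a unique largest coordinate;\\
$b$ & best design;\\
$\Delta_i$ & gap $\mu_b-\mu_i$ of design $i$.
\end{tabular}
\medskip

All samples are independent, and the variances $\sigma_i^2>0$ are known. For $\mu\in\U$, put
\begin{align}\label{eq-ell}
\ell_i=\frac{2\sigma_i^2}{\Delta_i^2}\quad(i\ne b),\qquad L=\sum_{i\ne b}\ell_i,\qquad \omega=\frac{\max_{i\ne b}\ell_i}{L}.
\end{align}
The OCBA conditions of \cite{chen2000} require the sample sizes of the non-best designs to be proportional to $\ell_i$. Thus $\omega\in[1/(k-1),1]$ is the largest OCBA share among these designs.

\subsection{Algorithm Description}

We index iterations by the total number $t$ of samples collected so far.

\medskip
\begin{tabular}{ll}
$N_i^{(t)}$, $\hat\mu_i^{(t)}$ & sample size and sample mean of design $i$;\\
$\hat b^{(t)}$ & design with the largest sample mean, called the leader;\\
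$\hat\Delta_i^{(t)}$ & sample mean of the leader minus $\hat\mu_i^{(t)}$.
\end{tabular}
\medskip

Superscripts are dropped when the iteration is clear. The OCBA-1-UM and OCBA-2-UM Algorithms of \cite{ligao2022} collect $n_0$ samples from each design and then count iterations from zero. In iteration $t$ they take an OCBA step with probability $\min\{h_t/t,1\}$ and otherwise sample the leader, where
\begin{align}\label{eq-oldrate}
h_t=\Bigg(\sum_{i\ne\hat b}\frac{\hat\Delta_i}{\widehat{\rm kl}_i}\Bigg)\frac{\sum_{i\ne\hat b}N_i}{\sum_{i\ne\hat b}\hat\Delta_iN_i},\qquad
\widehat{\rm kl}_i=\frac{\hat\Delta_i^2+\sigma_i^2}{2\sigma_{\hat b}^2}+\log\frac{\sigma_{\hat b}}{\sigma_i}-\frac12 .
\end{align}

We study the following version of this scheme, with the rate $h_t$ left free. Fix any $\kappa>0$ and let $\kappa_t=\kappa\log\log(t+1)$.

\begin{framed}
\noindent\textbf{OCBA-EG Algorithm}
\begin{itemize}
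\item[1:] Collect $n_0\ge1$ samples from each design.
\item[2:] \textbf{FOR} $t=kn_0,kn_0+1,\dots$ \textbf{DO}
\item[3:] Compute $\hat b$, the weights $\hat\ell_i=\min\{2\sigma_i^2/\hat\Delta_i^2,\ \kappa_t\}$ for $i\ne\hat b$, and the rate $h_t$.
\item[4:] Draw $U_t$ uniformly from $[0,1]$.
\item[5:] \textbf{IF} $N_{\hat b}\ge\sqrt t$ and $U_t\le\min\{h_t/t,\ 1/2\}$ \textbf{THEN}
\item[6:] \quad Sample design $\arg\min_{i\ne\hat b}N_i/\hat\ell_i$ (an \emph{exploration}).
\item[7:] \textbf{ELSE} sample design $\hat b$.
\item[8:] \textbf{END FOR}
\end{itemize}
\end{framed}

Line 6 picks the design that is furthest behind its OCBA ratio. It is the OCBA-2 rule of \cite{ligao2022} in the regime $N_{\hat b}\gg N_i$, and the OCBA-D rule of \cite{wu2018} restricted to the non-leaders. The test $N_{\hat b}\ge\sqrt t$ replaces the balance test of OCBA-2-UM. The cap $\kappa_t$ serves only to handle tied means; see Remark \ref{rem-cap}.

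Call iteration $t$ \emph{blocked} if $N_{\hat b}<\sqrt t$. At most $k\sqrt t$ iterations up to $t$ are blocked. Summing over dyadic intervals shows that, on every sample path,
\begin{align}\label{eq-blocked}
\sum_{t\text{ blocked}}1/t\le 5k .
\end{align}

\begin{definition}\label{def-plugin}
The rate $h_t$ is a \emph{plug-in rate} if there is a continuous $h:\U\to(0,\infty)$ with the following property. For each compact $K\subset\U$ there is $t_K$ such that $h_t=h(\hat\mu^{(t)})$ whenever $t\ge t_K$ and $\hat\mu^{(t)}\in K$.
\end{definition}

For comparison, we also consider Epsilon-Greedy without OCBA.

\begin{definition}
An algorithm uses \emph{random exploration} if there are continuous $h_1,\dots,h_k:\U\to(0,\infty)$ with the following property. For each compact $K\subset\U$ there is $t_K$ such that, whenever $t\ge t_K$ and $\hat\mu^{(t)}\in K$, each non-leader $i$ is sampled with conditional probability $h_i(\hat\mu^{(t)})/t$.
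\end{definition}

Constant $h_i$ gives the algorithm of \cite{auer2002}.

\subsection{Performance Measures}

The three measures are
\begin{align*}
\PFS_t=\Prob\big(\hat b^{(t)}\ne b\big),\qquad \EOC_t=\E\big[\Delta_{\hat b^{(t)}}\big],\qquad \CR_t=\sum_{i\ne b}\Delta_i\,\E\big[N_i^{(t)}\big].
\end{align*}
An algorithm is \emph{uniformly good} if $\CR_t=o(t^c)$ for every $c>0$ and every $\mu\in\U$. Every such algorithm satisfies the Lai--Robbins bound \cite{lai1985,burnetas1996}
\begin{align}\label{eq-lr}
\liminf_{t\to\infty}\frac{\CR_t}{\log t}\ge\Lambda(\mu):=\sum_{i\ne b}\Delta_i\ell_i .
\end{align}
The constant $\Lambda$ agrees with the one used in \cite{ligao2022} when the variances are equal. For unequal known variances $\Lambda$ is the relevant constant, since an alternative instance changes the mean of a design but not its variance.

\section{Asymptotic Analysis on Estimated Exploration Rates}\label{sec3}

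We begin with the published rate.

\begin{theorem}\label{thm-um}
For the OCBA-1-UM and OCBA-2-UM Algorithms and every $\mu\in\U$, there is $C<\infty$ such that, for all large $t$,
\begin{align*}
\min\{\PFS_t,\ \EOC_t\}\ge e^{-C\sqrt{\log t}},\qquad \CR_t\ge t\,e^{-C\sqrt{\log t}} .
\end{align*}
\end{theorem}

Hence the logarithmic CR and the polynomial PFS and EOC asserted in Theorem 4.2 of \cite{ligao2022} do not hold. The argument for CR there passes from the almost sure limit of $N_i^{(t)}/\log t$ to its expectation, but this sequence is not uniformly integrable. One may hope that a different rate attains (\ref{eq-lr}). The next theorem translates a rate into a regret constant.

\begin{theorem}\label{thm-alloc}
Suppose that the OCBA-EG Algorithm with plug-in rate $h$ is uniformly good. For every $\mu\in\U$:
\begin{itemize}
\item[(i)] $\hat\mu^{(t)}\to\mu$ and $N_i^{(t)}/\log t\to h(\mu)\ell_i/L$ almost surely, for all $i\ne b$.
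\item[(ii)] $\liminf_{t\to\infty}\CR_t/(\Lambda\log t)\ge h(\mu)/L$.
\end{itemize}
\end{theorem}

Attaining (\ref{eq-lr}) therefore requires $h=L$. The following lemma rules this out. Its proof uses a change of measure as in \cite{lai1985}, except that the apparent gap of one design shrinks as that design is sampled.

\begin{lemma}\label{lem-nec}
Fix $\mu\in\U$, $j\ne b$, $\alpha\in[\frac12,1]$ and $S>1$. For $s\ge1$, let $\mu^s$ be $\mu$ with its $j$-th coordinate replaced by $\mu_b-\Delta_js^{-\alpha}$. Let $f(x)=-\log(1-1/x)$ for $x>1$ and $f(x)=\infty$ for $x\le1$. If the OCBA-EG Algorithm with plug-in rate $h$ is uniformly good, then
\begin{align}\label{eq-nec}
L\,f(h(\mu))+\ell_j\int_1^Sf(h(\mu^s))\,ds\le1+(1-\alpha)^2\int_1^Ss^{-2\alpha}\,ds,
\end{align}
where $L$ and $\ell_j$ are evaluated at $\mu$. For a uniformly good algorithm with random exploration, (\ref{eq-nec}) holds with $h_j$ in place of $h$ and $\ell_j$ in place of $L$.
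\end{lemma}

\begin{theorem}\label{thm-lower}
Suppose that the OCBA-EG Algorithm with plug-in rate $h$ is uniformly good, and let $R=\sup_{\mu\in\U}h(\mu)/(1+L(\mu))$. Then:
\begin{itemize}
\item[(i)] $h(\mu)\ge L+\frac12$ for every $\mu\in\U$. In particular, the bound (\ref{eq-lr}) is attained at no instance.
\item[(ii)] $R\ge4$.
\item[(iii)] If $R<\infty$, then for every $\mu\in\U$,
\begin{align*}
\liminf_{t\to\infty}\frac{\CR_t}{\Lambda\log t}\ge1+\frac{\sqrt\omega}{R}+\frac{3}{8L}.
\end{align*}
\end{itemize}
\end{theorem}

The factor four in (ii) comes from instances in which one design takes almost all the exploration. Part (iii) leaves room for a ratio close to one when exploration is shared among many designs. Random exploration cannot use this room.

\begin{theorem}\label{thm-random}
Let $\delta\in(0,1)$ and $k\ge2$. Every uniformly good algorithm with random exploration has an instance with $\Delta_i\in[\delta,1]$ for all $i\ne b$ on which
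\begin{align*}
\liminf_{t\to\infty}\frac{\CR_t}{\Lambda\log t}\ge\frac{4}{1+2/\log(1/\delta)} .
\end{align*}
\end{theorem}

This bound does not depend on $k$. With a common variance $\sigma^2$, all the instances in the theorem have $\omega\le\delta^{-2}/(k-1)$ and $L\ge2\sigma^2(k-1)$.

\section{A New Exploration Rate for Cumulative Regret}\label{sec4}

For a vector $\ell$ of positive weights, define
\begin{align*}
H(\ell)=\Big(\sqrt{\textstyle\sum_j\ell_j}+\sqrt{\max\nolimits_j\ell_j}\Big)^2 .
\end{align*}
Given $\theta>1$, we run the OCBA-EG Algorithm with
\begin{align}\label{eq-newrate}
h_t=\theta\big(1+\hat H_t\big),\qquad \hat H_t=H\big((\hat\ell_i)_{i\ne\hat b}\big).
\end{align}
This is a plug-in rate, with $h(\mu)=\theta[1+L(1+\sqrt\omega)^2]$ and $R\le4\theta$.

The difficulty is to show that the best design is rarely neglected for long. Each exploration advances $\log t$ by about $1/h_t$. We must therefore bound the sum of $1/h_t$ over the explorations by the large deviations cost of the samples, however the estimates move. The following deterministic lemma does this. In its application, $n$ is the sample size of design $i$, $z_i$ is its OCBA index, and $z_i\rho^2/(4n)$ is the cost of moving its sample mean.

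\begin{lemma}\label{lem-pot}
Let $J$ be a finite nonempty set and $\gamma\in(0,1)$. There are $\eta\in(0,1)$ and a locally Lipschitz function $\Psi(z,\ell)$ on $(0,\infty)^J\times(0,\infty)^J$, satisfying $0\le\Psi\le\min_jz_j$, with the following property. Let $z_i(n)$ and $\ell_i(n)$ be positive Lipschitz functions on a compact subinterval of $(0,\infty)$, hold all other coordinates fixed, and put
\begin{align*}
\rho=1-\frac{nz_i'}{z_i},\qquad \Gamma=\frac{d\Psi}{dn}+\frac{z_i\rho^2}{4n}.
\end{align*}
\begin{itemize}
\item[(i)] $\Gamma\ge0$ at almost every $n$ with $\ell_i'(n)=0$.
\item[(ii)] If $\ell_i=n/z_i$ on the interval, then $\Gamma\ge\gamma/H(\ell)$ at almost every $n$ with $(1-\eta)z_i<\min_jz_j$.
\end{itemize}
\end{lemma}

For $|J|=1$, the lemma reduces to the usual proof, by completing a square, of Hardy's inequality with its constant $4$ \cite[Theorem 327]{hardy1952}. For larger $J$, it shows that the constant improves to $(1+\sqrt\omega)^2$ when the designs are sampled in the OCBA order.

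\begin{theorem}\label{thm-starve}
For the OCBA-EG Algorithm with rate (\ref{eq-newrate}), every $\mu\in\U$ and every $A>0$,
\begin{align*}
\Prob\big(N_b^{(T)}\le A\log T\big)\le T^{-\theta+o(1)}\qquad\text{as }T\to\infty .
\end{align*}
\end{theorem}

This supplies the uniform integrability that fails for the published rate, and yields the main result.

\begin{theorem}\label{thm-main}
For the OCBA-EG Algorithm with rate (\ref{eq-newrate}) and every $\mu\in\U$:
\begin{itemize}
\item[(i)] $\sum_t\PFS_t<\infty$ and $\sum_t\EOC_t<\infty$.
\item[(ii)] $N_i^{(t)}/\log t\to\theta[(1+\sqrt\omega)^2+1/L]\,\ell_i$ almost surely and in mean, for all $i\ne b$.
\item[(iii)] $\displaystyle\lim_{t\to\infty}\frac{\CR_t}{\Lambda\log t}=\theta\Big[(1+\sqrt\omega)^2+\frac1L\Big]$.
\end{itemize}
\end{theorem}

Take $\theta=1+1/k$. Then $R\le6$, and since $1/k\le\sqrt\omega/2$, the limit in (iii) is at most
\begin{align*}
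1+5\sqrt\omega+\frac{3}{2L}.
\end{align*}
By Theorem \ref{thm-lower}, every uniformly good plug-in rate with $R\le6$ has a ratio of at least $1+\sqrt\omega/6+3/(8L)$. Within this class, the optimal excess over the Lai--Robbins bound is thus of order $\sqrt\omega+1/L$ at every instance, with universal constants. Letting $\theta\downarrow1$ shows that the infimum of $R$ over uniformly good plug-in rates is exactly $4$, for every $k$.

For fixed $\delta$ and a common variance, the ratio is $1+O(k^{-1/2})$ on all instances of Theorem \ref{thm-random}. As a numerical example, let all variances be $1$ and all gaps be $0.1$. The limit in (iii) is then about $1.89$, $1.22$ and $1.07$ for $k=11$, $101$ and $1001$.

\begin{remark}
The square root has a simple informal explanation. Suppose that the best design was unlucky at first and holds a share $\omega$ of the estimated weights. When its samples return to the level of the leader, its estimated gap shrinks like $1/N$, so its weight grows like $N^2$. It has little effect on $h_t$ until its sample size has grown by a factor $\omega^{-1/2}$. The samples needed for this amount to a fraction $\sqrt\omega$ of all earlier explorations, and they arrive at the old rate. \hfill$\square$
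\end{remark}

\section{Conclusions}\label{sec5}

The OCBA ratios are the right ones for cumulative regret, but the Lai--Robbins total cannot simply be estimated and used as an exploration rate. With a square-root margin, OCBA-guided Epsilon-Greedy has logarithmic regret on every instance and approaches the lower bound when many designs are competitive. The order of the margin is optimal, and random exploration cannot achieve it.

The results are asymptotic in $t$ and assume Gaussian samples with known variances. We have not determined the best constant in front of $\sqrt\omega$. Finite-time bounds, unknown variances and other sampling distributions also remain open.

\begin{thebibliography}{99}
\bibitem{auer2002} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{burnetas1996} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17:122--142, 1996.
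\bibitem{cappe2013} O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos, and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41:1516--1541, 2013.
\bibitem{chan2020} H.~P. Chan. The multi-armed bandit problem: An efficient nonparametric solution. \emph{Annals of Statistics}, 48:346--373, 2020.
\bibitem{chen2000} C.-H. Chen, J.~Lin, E.~Y\"ucesan, and S.~E. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. \emph{Discrete Event Dynamic Systems}, 10:251--270, 2000.
\bibitem{garivier2016} A.~Garivier, E.~Kaufmann, and T.~Lattimore. On explore-then-commit strategies. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{glynn2004} P.~Glynn and S.~Juneja. A large deviations perspective on ordinal optimization. In \emph{Proceedings of the Winter Simulation Conference}, 2004.
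\bibitem{hardy1952} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{honda2015} J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16:3721--3756, 2015.
\bibitem{lai1985} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.
\bibitem{ligao2022} Y.~Li and S.~Gao. Convergence rate analysis for optimal computing budget allocation algorithms. arXiv:2211.14722, 2022.
\bibitem{liwan2026} Z.~Li and Y.~Wan. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
\bibitem{pacchiano2020} A.~Pacchiano, M.~Phan, Y.~Abbasi-Yadkori, A.~Rao, J.~Zimmert, T.~Lattimore, and C.~Szepesv\'ari. Model selection in contextual stochastic bandit problems. arXiv:2003.01704, 2020.
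\bibitem{seldin2017} Y.~Seldin and G.~Lugosi. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In \emph{Conference on Learning Theory}, 2017.
\bibitem{wu2018} D.~Wu and E.~Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183, 2018.
\end{thebibliography}

\newpage
\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\noindent The sample streams $(X_{i,n})_{n\ge1}$ are regarded as drawn in advance, independently of the randomization of the algorithm. The letter $C$ denotes finite constants that may change from line to line. We use the fact that, for every $\delta>0$,
\begin{align}\label{eq-tube}
\Prob\big(|\bar X_{i,n}-\mu_i|\le\delta\text{ for all }n\ge1\big)>0 .
\end{align}
Indeed, by the strong law, for large $M$ there is positive probability that $|\sum_{l=M+1}^{M+n}(X_{i,l}-\mu_i)|\le\delta n+\delta M/2$ for all $n$. Independently, the first $M$ samples lie within $\delta/2$ of $\mu_i$ with positive probability.

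\section{Proof of Theorem \ref{thm-um}}

In this proof iterations are counted from zero, as in \cite{ligao2022}; the shift does not affect the statement. Fix $j\ne b$ and $x\ge1$. Consider the event that $\bar X_{j,n}\ge\mu_j-1$ for all $n$ and that the first $n_0+1$ samples of every other design are at most $\mu_j-1-x$. By (\ref{eq-tube}), its probability is at least $e^{-Cx^2}$.

On this event, whichever design is sampled in iteration $0$, design $j$ is the leader and all estimated gaps are at least $x$ until an OCBA step is taken in some iteration $s\ge1$. Since $r^2/2-\log r-1/2\ge0$ for $r>0$, we have $\widehat{\rm kl}_i\ge\hat\Delta_i^2/(2\sigma_j^2)$. Thus, until that step, (\ref{eq-oldrate}) gives
\begin{align*}
h_s\le\frac{\sum_{i\ne j}2\sigma_j^2/\hat\Delta_i}{\min_{i\ne j}\hat\Delta_i}\le\frac{2k\sigma_j^2}{x^2}=:q .
\end{align*}
If $q\le\frac12$, the conditional probability of no OCBA step in iterations $1,\dots,t$ is at least $\prod_{s\le t}(1-q/s)\ge e^{-2q(1+\log t)}$. Choose $x^2=\sqrt{\log t}$. With probability at least $e^{-C\sqrt{\log t}}$, design $j$ is the leader and is sampled in all these iterations. The three bounds follow. \hfill$\square$

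\section{Proof of Theorem \ref{thm-alloc}}

\textit{Proof of (i).} Any uniformly good algorithm samples every design infinitely often, almost surely. Otherwise, for some $i$ and $M$, the event $\{\sup_tN_i^{(t)}\le M\}$ has positive probability. This event depends on stream $i$ only through its first $M$ samples. It therefore also has positive probability when $\mu_i$ is raised above all other means, and the regret on that instance is linear.

Hence $\hat\mu^{(t)}\to\mu$ almost surely. The leader is eventually $b$, and $\hat\ell_i\to\ell_i$ and $h_t\to h(\mu)$. By (\ref{eq-blocked}), the conditional probabilities of exploration up to $t$ sum to $(h(\mu)+o(1))\log t$. By L\'evy's conditional Borel--Cantelli lemma, the number of explorations, and hence $\sum_{i\ne b}N_i^{(t)}$, is also $(h(\mu)+o(1))\log t$.

Let $i,j\ne b$, and let $s<t$ be the last iteration in which $i$ was sampled. Then $s\to\infty$ with $t$, and for large $t$ line 6 gives $(N_i^{(t)}-1)/\hat\ell_i^{(s)}\le N_j^{(t)}/\hat\ell_j^{(s)}$. By symmetry, $N_i^{(t)}/N_j^{(t)}\to\ell_i/\ell_j$.

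\textit{Proof of (ii).} Apply Fatou's lemma to (i). \hfill$\square$

\section{Proof of Lemma \ref{lem-nec}}

Fix $\varepsilon>0$ and $\lambda\in(0,1)$. We run the algorithm on the instance $\mu'$ obtained from $\mu$ by setting $\mu_j'=\mu_b+\varepsilon$, so that $j$ is the best design. The symbols $b,\Delta_j,\ell_j,L$ continue to refer to $\mu$. Put $\mu^s=\mu$ for $0\le s\le1$.

\textit{Step 1: a misleading event.} For a small $\delta>0$ and a large integer $m$, let $G_m$ be the event that
\begin{align*}
|\bar X_{i,n}-\mu_i|\le\delta\quad(i\ne j,\ n\ge1),\qquad |\bar X_{j,n}-\mu_j^{n/m}|\le\delta\quad(1\le n\le Sm).
\end{align*}
Let $\mathbb Q$ be the law under which $X_{j,n}$ has mean $n\mu_j^{n/m}-(n-1)\mu_j^{(n-1)/m}$ for $n\le Sm$, with everything else unchanged. By (\ref{eq-tube}), $\mathbb Q(G_m)$ is bounded away from zero. Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\Prob)$ is Gaussian with mean $m(I_\varepsilon+o(1))$ and variance twice its mean, where
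\begin{align*}
I_\varepsilon=\frac{1}{2\sigma_j^2}\Big[(\Delta_j+\varepsilon)^2+\int_1^S\big((1-\alpha)\Delta_js^{-\alpha}+\varepsilon\big)^2ds\Big].
\end{align*}
Consequently $\Prob(G_m)\ge\exp(-mI_\varepsilon-o(m))$. Note that $\ell_jI_0$ is the right side of (\ref{eq-nec}).

\textit{Step 2: an upper bound on a moment.} Let $\tau$ be the first $t$ with $N_j^{(t)}=\lfloor Sm\rfloor$. If $\tau>t\ge2Sm$, at least $t/2$ of the first $t$ samples come from designs whose gap under $\mu'$ is at least $\varepsilon$. Uniform goodness gives $\Prob(\tau>t)\le Ct^{-(1+\lambda)/2}$ for such $t$, with $C$ independent of $m$. Therefore
\begin{align}\label{eq-moment}
\E[\tau^\lambda]\le Cm .
\end{align}

\textit{Step 3: a lower bound on the same moment.} Let $\bar h_t=h(\mu^s)+\varepsilon$ with $s=N_j^{(t)}/m$. Choose $\delta$ small and then $t_1$ large, both independent of $m$. On $G_m$ and for $t_1\le t<\tau$, the leader is then $b$, the cap $\kappa_t$ is inactive, and $h_t\le\bar h_t-\varepsilon/2$. Let $\xi_t$ indicate an exploration in iteration $t$, and set
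\begin{align*}
Y_t=t^\lambda\prod_{t_1\le r<t,\ \xi_r=1}\big(1-\lambda/\bar h_r\big)^+ .
\end{align*}
Condition on streams belonging to $G_m$. In each iteration before $\tau$, the variable $Y_t$ is multiplied by a factor with conditional mean at least
\begin{align*}
\Big(1+\frac1t\Big)^\lambda\Big(1-\frac\lambda t\cdot\frac{\bar h_t-\varepsilon/2}{\bar h_t}\Big).
\end{align*}
This is at least one if $t_1$ is large, because $\bar h_t$ is bounded uniformly in $m$. So $Y_{t\wedge\tau}$ is a submartingale. It is dominated by $\tau^\lambda$, and hence $\E[Y_\tau;G_m]\ge\Prob(G_m)$ for large $m$.

On $G_m$, when design $j$ receives its $m$-th sample, line 6 gives $N_i\ge(m-1)\hat\ell_i/\hat\ell_j$ for all $i\ne b$. For small $\delta$, at least $(m-1)(L/\ell_j-\varepsilon)-t_1$ explorations have therefore been made since $t_1$, all with $\bar h_t=h(\mu)+\varepsilon$. Afterwards, design $j$ is explored once at each sample size $n=m,\dots,\lfloor Sm\rfloor-1$. Hence $Y_\tau\le\tau^\lambda e^{-\Sigma_m}$ on $G_m$, where
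\begin{align*}
\Sigma_m=\Big[(m-1)\Big(\frac L{\ell_j}-\varepsilon\Big)-t_1\Big]f\Big(\frac{h(\mu)+\varepsilon}\lambda\Big)+\sum_{n=m}^{\lfloor Sm\rfloor-1}f\Big(\frac{h(\mu^{n/m})+\varepsilon}\lambda\Big).
\end{align*}
By (\ref{eq-moment}), $e^{\Sigma_m}\Prob(G_m)\le Cm$, so $\limsup_m\Sigma_m/m\le I_\varepsilon$. Apply Fatou's lemma to the Riemann sum, and then let $\varepsilon\downarrow0$ and $\lambda\uparrow1$ by monotone convergence. Multiplying by $\ell_j$ gives (\ref{eq-nec}).

For random exploration, use $h_j$ in place of $h$ and let $\xi_t$ indicate that design $j$ is sampled. The same proof applies, with $m-1-t_1$ as the first bracket of $\Sigma_m$. \hfill$\square$

\section{Proof of Theorem \ref{thm-lower}}

By (\ref{eq-nec}), $h>1$ everywhere. For $x>1$, Jensen's inequality gives $f(x)=\int_{x-1}^xdr/r\ge1/(x-\frac12)$.

\textit{Proof of (i).} With $\alpha=1$, (\ref{eq-nec}) gives $Lf(h(\mu))\le1$, so $h(\mu)\ge L+\frac12$. The second claim follows from Theorem \ref{thm-alloc}(ii).

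\textit{Proof of (ii).} We may assume $R<\infty$. Since $L(\mu^s)=L+\ell_j(s^{2\alpha}-1)$,
\begin{align}\label{eq-fR}
f(h(\mu^s))\ge\frac1{R\,[1+L+\ell_j(s^{2\alpha}-1)]}.
\end{align}
With $\alpha=\frac12$, the left side of (\ref{eq-nec}) is at least $R^{-1}\log S-C$, and the right side is $1+\frac14\log S$. Let $S\to\infty$.

\textit{Proof of (iii).} Take $\alpha=1$, choose $j$ with $\ell_j=\omega L$, and put $w=\ell_j/(1+L)<1$. For $s\ge1$ we have $1+w(s^2-1)\le(1+\sqrt w(s-1))^2$. Thus (\ref{eq-fR}) gives
\begin{align*}
\ell_j\int_1^\infty f(h(\mu^s))\,ds\ge\frac1R\int_1^\infty\frac{w\,ds}{(1+\sqrt w(s-1))^2}=\frac{\sqrt w}R .
\end{align*}
By (\ref{eq-nec}), $L/(h(\mu)-\frac12)\le1-\sqrt w/R$, so $h(\mu)/L\ge1+\sqrt w/R+1/(2L)$. Finally, $\sqrt w=\sqrt\omega\,(1+1/L)^{-1/2}\ge\sqrt\omega-1/(2L)$ and $R\ge4$. The claim follows from Theorem \ref{thm-alloc}(ii). \hfill$\square$

\section{Proof of Theorem \ref{thm-random}}

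As in the proof of Theorem \ref{thm-alloc}, $\hat\mu^{(t)}\to\mu$ almost surely. Fatou's lemma applied to the sampling probabilities gives $\liminf_t\CR_t/\log t\ge\sum_{j\ne b}\Delta_jh_j(\mu)$.

Fix $b$, $\mu_b$, a design $j\ne b$ and all gaps other than $\Delta_j$. Regard $r=h_j/\ell_j$ as a function of $\Delta_j=x\in[\delta,1]$, and put $D=\log(1/\delta)$. Apply Lemma \ref{lem-nec} at the instance with $\Delta_j=1$, with $\alpha=\frac12$ and $S=\delta^{-2}$. Using $f(h_j)\ge1/h_j$ and substituting $x=s^{-1/2}$, we obtain
\begin{align*}
\int_\delta^1\frac{dx}{x\,r(x)}\le\frac12+\frac D4 .
\end{align*}
By the Cauchy--Schwarz inequality, $\int_\delta^1r(x)\,dx/x\ge4D/(1+2/D)$. Since $\Delta_j\ell_j=2\sigma_j^2/x$, this says that
\begin{align*}
\int_\delta^1\Delta_jh_j\,d\Delta_j\ge\frac4{1+2/D}\int_\delta^1\Delta_j\ell_j\,d\Delta_j .
\end{align*}
Integrate over the other gaps in $[\delta,1]$ and sum over $j$. At some point of $[\delta,1]^{k-1}$ we must have $\sum_j\Delta_jh_j\ge4\Lambda/(1+2/D)$. \hfill$\square$

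\section{Proof of Lemma \ref{lem-pot}}

\textit{Step 1: coefficients.} Let $p>1$, to be chosen later. In this proof $L=\sum_{j\in J}\ell_j$. Define
\begin{gather*}
w_j=\frac{\ell_j}L,\qquad \beta=\|w\|_p^{1/2},\qquad \pi_j=\Big(\frac{w_j}{\beta^2}\Big)^p,\qquad u=\frac\beta{1+\beta},\\
c=(1-u)^2,\qquad \varphi=\frac{1+2c}3,\qquad \nu=\frac{2uc}3,\qquad q_j=(c+\nu)w_j+(\varphi-c-\nu)\pi_j .
\end{gather*}
Then $1/|J|\le\beta^2\le1$, $0<u\le\frac12$ and $c\beta^2=u^2$. Both $w$ and $\pi$ are probability vectors, and $\varphi-c-\nu=u^2-\frac23u^3>0$. Hence $q_j>0$ and $\sum_jq_j=\varphi\le1$.

Write $\partial_i=\partial/\partial\log\ell_i$. We have
\begin{align*}
\partial_iw_j=w_j(\mathbf 1_{j=i}-w_i),\qquad \partial_i\pi_j=p\pi_j(\mathbf 1_{j=i}-\pi_i),\qquad \partial_i\log\beta=\tfrac12(\pi_i-w_i).
\end{align*}
Since $dc/d\log\beta=-2uc$ and $\pi_i\le w_i/\beta^2\le|J|w_i$, it follows that
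\begin{align}\label{eq-deriv}
m_i:=-\partial_i\varphi=\nu(\pi_i-w_i),\qquad q_i+\sum_j|\partial_iq_j|\le Cw_i .
\end{align}
Here and below $C$ depends only on $|J|$ and $p$.

\textit{Step 2: an algebraic inequality.} We claim that
\begin{align}\label{eq-alg}
q-(q+m_i)^2\ge cw_i\qquad\text{for all }q\in[q_i,\varphi].
\end{align}
For fixed $\beta$, the function $g(w,\pi,q)=q-(q+\nu(\pi-w))^2-cw$ of three real variables is concave. The point $(w_i,\pi_i)$ lies in the triangle with vertices $(0,0)$, $(\beta^2,1)$ and $(\beta^2,0)$, and $q_i$ is linear in this point. It therefore suffices to check $g\ge0$ at each vertex, for $q=(c+\nu)w+(\varphi-c-\nu)\pi$ and for $q=\varphi$.
\begin{itemize}
\item At $(0,0)$, the two values are $0$ and $\varphi-\varphi^2\ge0$.
\item At $(\beta^2,1)$, put $m=\nu(1-\beta^2)=\frac23u(1-2u)$ and $v=\frac23u(1+u)$. The two values of $q+m$ are $v$ and $1-v$. In both cases $g=v-v^2-m-u^2=u^2-v^2$. This is nonnegative because $u\le\frac12$ gives $v\le u$.
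\item At $(\beta^2,0)$, the first value is $\nu\beta^2-c^2\beta^4=u^2(\frac23u-u^2)\ge0$. The second is at least $g(\beta^2,1,\varphi)$, because $0\le\varphi-\nu\beta^2\le\varphi+m$.
\end{itemize}
This proves (\ref{eq-alg}).

\textit{Step 3: the potential.} With $z_*=\min_jz_j$, define
\begin{align*}
\Psi(z,\ell)=\sum_jq_j(\ell)\min\{(1-\eta)z_j,\ z_*\}.
\end{align*}
Clearly $0\le\Psi\le z_*$. As a function of $z_i$, $\Psi$ is piecewise linear, with right derivative $s\in[0,\varphi]$. Its finitely many breakpoints do not depend on $\ell$, and $z_i'=0$ at almost every $n$ where $z_i(n)$ is a breakpoint. So, almost everywhere,
\begin{align*}
\frac n{z_i}\Gamma=s(1-\rho)+\frac{\partial_i\Psi}{z_i}\cdot\frac{n\ell_i'}{\ell_i}+\frac{\rho^2}4 .
\end{align*}
If $\ell_i'=0$, the right side is at least $s-s^2\ge0$. This proves (i).

In case (ii), $n\ell_i'/\ell_i=\rho$ and $s\ge(1-\eta)q_i$. Each minimum in the definition of $\Psi$ lies in $[(1-\eta)^2z_i,z_i]$. By (\ref{eq-deriv}), $\partial_i\Psi/z_i=-(m_i+e)$ with $|e|\le C\eta w_i$. Also, $q=\max\{s,q_i\}$ lies in $[q_i,\varphi]$ and $|q-s|\le C\eta w_i$. Minimizing over $\rho$ and using (\ref{eq-alg}),
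\begin{align*}
\frac n{z_i}\Gamma\ge s-(s+m_i+e)^2\ge(c-C\eta)w_i .
\end{align*}
Now $w_iz_i/n=1/L$, $c\ge\frac14$, and $L/c=L(1+\beta)^2\le|J|^{1/p}H(\ell)$. Hence, for small $\eta$,
\begin{align*}
\Gamma\ge\frac{(1-4C\eta)\,|J|^{-1/p}}{H(\ell)} .
\end{align*}
Choose $p$ large and then $\eta$ small to obtain (ii). \hfill$\square$

\section{Proof of Theorem \ref{thm-starve}}

Fix $\varepsilon,\lambda\in(0,1)$, and put $a=\log T$ and $t_0=\lceil T^\varepsilon\rceil$. Throughout, $T$ is large, and all $O(\cdot)$ and $o(\cdot)$ terms have deterministic bounds that are uniform in $t\in[t_0,T]$. On this range $\kappa_t=(1+o(1))\kappa_T$, where $\kappa_T\to\infty$ and $\kappa_T\le\sqrt a$.

\textit{Step 1: smoothing the samples.} Let $W_i(n)=\sum_{l\le n}(\mu_i-X_{i,l})/\sigma_i$. We use a polygonal approximation, as in the standard proof of Schilder's theorem, but on a geometric grid. The grid starts with $0$ and $1$, and each point $n\ge1$ is followed by $n+\lceil n/\sqrt a\rceil$. Let $\bar n$ be its first point that is at least $a^2$. Let $\tilde W_i$ be the linear interpolation of $W_i$ on this grid over $[0,\bar n]$, and let
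\begin{align*}
\mathcal E=\frac12\sum_{i=1}^k\int_0^{\bar n}\tilde W_i'(n)^2\,dn .
\end{align*}
The variable $2\mathcal E$ is chi-squared with $O(\sqrt a\log a)=o(a)$ degrees of freedom. Thus
\begin{align}\label{eq-energy}
\E\big[e^{\lambda'\mathcal E}\big]=T^{o(1)}\qquad\text{for each fixed }\lambda'\in(0,1).
\end{align}

Put $C_0=\sqrt{2\theta+2}$. Let $G$ be the event that, for all $i$ and all integers $n\ge1$,
\begin{gather*}
|W_i(n)|\le C_0\sqrt{an}\quad\text{and}\quad|W_i(n)-W_i(n-1)|\le C_0\sqrt a\qquad(n\le T),\\
|W_i(n)-\tilde W_i(n)|\le a^{1/3}\sqrt n\qquad(n\le\bar n).
\end{gather*}
The first line fails with probability at most $4kT^{-\theta}$. The difference in the second line vanishes at grid points. At other integers it is a centered Gaussian with variance at most a quarter of the cell length, hence at most $n/(2\sqrt a)$. So the second line fails with probability at most $2k\bar n\exp(-a^{7/6})$, and $\Prob(G^c)=O(T^{-\theta})$.

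Let $d$ be the smallest nonzero difference between two means. Increasing $A$ only strengthens the theorem, so we assume $C_0\max_i\sigma_i/\sqrt A\le d/4$. On $G$, a design with more than $Aa$ samples then has estimation error at most $d/4$. In Steps 2--4 we work on $B=G\cap\{N_b^{(T)}\le Aa\}$.

\textit{Step 2: phases.} Call a design \emph{settled} if it has at least $\sqrt{t_0}$ samples. Its estimation error is then $O(\sqrt a\,T^{-\varepsilon/4})$. At each $t\in[t_0,T]$ some design is settled, and $b$ is not. Let $y_t<\mu_b$ be the largest true mean of a settled design. It is nondecreasing in $t$.

For a given $y$, consider the iterations $t\in[t_0,T)$ such that $y_t=y$ and every design with mean above $y$ has at most $Aa$ samples. They form an interval, which we call a \emph{phase} if it is nonempty. There are at most $k$ phases. Outside the phases, some design has a sample mean of at least $y_t+3d/4$, so the leader is unsettled and the iteration is blocked. Thus all explorations in $[t_0,T)$ occur in phases. A phase ends either at $T$ or when a design with mean above $y$ reaches $\lfloor Aa\rfloor+1$ samples.

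Fix a phase and a design $j_0$ of mean $y$ that is settled at its start. Let $J=\{1,\dots,k\}\setminus\{j_0\}$ and $\underline n=\lceil\sqrt a\rceil$. For $i\in J$ and real $n\in[1,\bar n]$, define
\begin{gather*}
x_i(n)=\frac{y-\mu_i}{\sigma_i}+\frac{\tilde W_i(n)}n,\qquad z_i(n)=\max\Big\{\frac n2\big(x_i(n)^+\big)^2,\ \frac n{\kappa_T},\ a^{3/4}\Big\},\\
\tilde\ell_i(n)=\frac{n}{z_i(n)}\quad(n\ge\underline n),\qquad \tilde\ell_i(n)=\tilde\ell_i(\underline n)\quad(n<\underline n).
\end{gather*}
For $n>\bar n$, keep $z_i$ and $\tilde\ell_i$ at their values at $\bar n$. We write $z$ and $\tilde\ell$ for the vectors of these functions at the current sample sizes.

On $[\underline n,\bar n]$, the derivative of $\sqrt n\,x_i(n)$ is $O(\sqrt{a/n})=O(a^{1/4})$, whereas $\sqrt{z_i}\ge a^{3/8}$. Consequently,
\begin{align}\label{eq-stable}
z_i\text{ and }\tilde\ell_i\text{ vary by a factor }1+o(1)\text{ on each unit interval in }[\underline n,\bar n].
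\end{align}

\textit{Step 3: comparison with the algorithm.} Consider an exploration in the phase. The leader is settled, so its sample mean is $y+O(\sqrt a\,T^{-\varepsilon/4})$. For a non-leader $j$, put
\begin{align*}
\hat z_j=\max\Big\{\frac{N_j}{\hat\ell_j},\ a^{3/4}\Big\}=\max\Big\{\frac{N_j\hat\Delta_j^2}{2\sigma_j^2},\ \frac{N_j}{\kappa_t},\ a^{3/4}\Big\}.
\end{align*}
If $N_j\le\bar n$, then $\sqrt{N_j}\,|\hat\Delta_j/\sigma_j-x_j(N_j)^+|\le a^{1/3}+o(1)$. Since $a^{1/3}=o(a^{3/8})$,
\begin{align}\label{eq-close}
\hat z_j=(1+o(1))\,z_j(N_j).
\end{align}
The explored design $i$ minimizes $\hat z_j$. Design $b$ is a non-leader, and $\hat z_b=O(a)$ on $B$. For a design with at least $\bar n$ samples, both $\hat z_j$ and $z_j$, where defined, are at least $\bar n/\kappa_T\ge a^{3/2}$. It follows that $N_i<\bar n$, that $i\in J$, and that
\begin{align}\label{eq-min}
z_i\le(1+o(1))\min_{j\in J}z_j .
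\end{align}

We next compare the weights. For a non-leader $j\in J$ there are three cases.
\begin{itemize}
\item If $N_j<\underline n$, then $\tilde\ell_j\le\underline n\,a^{-3/4}=o(1)$.
\item If $\underline n\le N_j\le\bar n$, then $\tilde\ell_j\le(1+o(1))\hat\ell_j$ by (\ref{eq-close}).
\item If $N_j>\bar n$, then $\hat\Delta_j/\sigma_j$ and $x_j(\bar n)^+$ differ by $O(a^{-1/2})=o(\kappa_T^{-1/2})$, so $\tilde\ell_j=(1+o(1))\hat\ell_j$.
\end{itemize}
If the leader belongs to $J$, then $j_0$ is a non-leader with $\hat\ell_{j_0}=\kappa_t$, and $\tilde\ell_{\hat b}\le\kappa_T=(1+o(1))\hat\ell_{j_0}$. The function $\sqrt H$ is symmetric, increasing, subadditive and homogeneous of degree $\frac12$. Hence $\sqrt{H(\tilde\ell)}\le(1+o(1))\hat H_t^{1/2}+o(1)$, and so
\begin{align}\label{eq-H}
H(\tilde\ell)\le(1+o(1))\big(1-\lambda+\hat H_t\big).
\end{align}

\textit{Step 4: a pathwise bound.} Apply Lemma \ref{lem-pot} to $(z,\tilde\ell)$ with $\gamma=\sqrt\lambda$. In each iteration of the phase, let the sample size of the sampled design $i$ increase continuously from $N_i$ to $N_i+1$. If $N_i\ge\bar n$, which covers $i=j_0$, nothing changes. Three cases remain.
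\begin{itemize}
\item If $N_i<\underline n$, then $\tilde\ell_i$ is constant, and $\Gamma\ge0$ by part (i).
\item If $\underline n\le N_i<\bar n$ and $i$ is the leader, then $\hat\mu_i\ge\hat\mu_{j_0}$. So $\sqrt n\,x_i(n)\le a^{1/3}+O(a^{1/4})$ throughout the step, and $z_i=\max\{n/\kappa_T,a^{3/4}\}$. Where $z_i=a^{3/4}$, it is minimal and part (ii) applies. Elsewhere $\tilde\ell_i=\kappa_T$ and part (i) applies. Again $\Gamma\ge0$.
\item If $\underline n\le N_i<\bar n$ and the iteration is an exploration, then part (ii) applies throughout the step, by (\ref{eq-stable}) and (\ref{eq-min}). By (\ref{eq-stable}) and (\ref{eq-H}), $\Gamma\ge(\gamma-o(1))/(1-\lambda+\hat H_t)$.
\end{itemize}

We now bound the total integral of $\Gamma$ over all phases from above. On the three branches of $z_i$, the term $z_i\rho^2/(4n)$ equals $\frac12(\tilde W_i'-\tilde W_i/n)^2$, $0$ and $a^{3/4}/(4n)$, respectively. None of these depends on $y$, and different phases use disjoint ranges of $n$. The last expression integrates to $O(a^{3/4}\log a)=o(a)$. Since $\tilde W_i$ is linear on $[0,1]$, for $1\le N\le\bar n$ we have
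\begin{align*}
\frac12\int_1^N\Big(\tilde W_i'-\frac{\tilde W_i}n\Big)^2dn=\frac12\int_0^N\tilde W_i'^2\,dn-\frac{\tilde W_i(N)^2}{2N}.
\end{align*}
These terms therefore contribute at most $\mathcal E-Q+o(a)$ in total, where $Q=\tilde W_b(N_b^{(T)})^2/(2N_b^{(T)})$.

The increase of $\Psi$ over a phase is at most the final value of $\min_jz_j$. If the phase ends before $T$, some design $i$ with $\mu_i>y$ has $\lfloor Aa\rfloor+1$ samples. Then $x_i<0$, and so $z_i=o(a)$. If the phase ends at $T$, then $z_b\le Q+o(a)$, because $y<\mu_b$ and $N_b^{(T)}\le Aa$. Thus the total integral of $\Gamma$ is at most $\mathcal E+o(a)$.

Let $\xi_t$ indicate an exploration in iteration $t$, and fix $\lambda'\in(\sqrt\lambda,1)$. At most $k\underline n=o(a)$ explorations have $N_i<\underline n$. Combining the upper and lower bounds on $\Gamma$ gives
\begin{align}\label{eq-path}
\sum_{t_0\le t<T}\frac{\lambda\,\xi_t}{1-\lambda+\hat H_t}\le\lambda'\mathcal E+o(a)\qquad\text{on }B .
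\end{align}

\textit{Step 5: the exploration times.} Let $p_t$ be the conditional probability of exploration in iteration $t$, let $r_t=\lambda/(1+\hat H_t)$, and set
\begin{align*}
M=\prod_{t_0\le t<T}\frac{(1-r_t)^{\xi_t}}{1-p_tr_t}.
\end{align*}
Given all the streams and the earlier uniforms, each factor has mean one. Since $\mathcal E$ depends only on the streams, (\ref{eq-energy}) gives $\E[Me^{\lambda'\mathcal E}]=T^{o(1)}$.

We have $\hat H_t\le4k\kappa_T$, so $p_tr_t=\theta\lambda/t$ in every unblocked iteration of $[t_0,T)$. Also $-\log(1-r_t)\le r_t/(1-r_t)=\lambda/(1-\lambda+\hat H_t)$. By (\ref{eq-blocked}) and (\ref{eq-path}),
\begin{align*}
\log M+\lambda'\mathcal E\ge\theta\lambda(1-\varepsilon)a-o(a)\qquad\text{on }B .
\end{align*}
Markov's inequality gives $\Prob(B)\le T^{-\theta\lambda(1-\varepsilon)+o(1)}$. Add $\Prob(G^c)$, and let $\lambda\uparrow1$ and $\varepsilon\downarrow0$. \hfill$\square$

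\section{Proof of Theorem \ref{thm-main}}

Let $\delta=\min_{i\ne b}\Delta_i/4$. Call design $i$ \emph{accurate} in iteration $t$ if $|\hat\mu_i^{(t)}-\mu_i|\le\delta$. Call an iteration \emph{good} if both $b$ and the leader are accurate. In a good iteration the leader is $b$. Let $Z$ be the number of iterations that are not good.

\textit{Proof of (i).} The probability that $b$ is inaccurate in iteration $t$ is at most
\begin{align*}
\Prob\big(N_b^{(t)}\le A\log t\big)+\sum_{n>A\log t}2e^{-n\delta^2/(2\sigma_b^2)} .
\end{align*}
For large $A$ this is summable in $t$, by Theorem \ref{thm-starve} and $\theta>1$. The leader is sampled with conditional probability at least $\frac12$ in every iteration. So the expected number of iterations with an inaccurate leader is at most $2\sum_i\sum_n\Prob(|\bar X_{i,n}-\mu_i|>\delta)<\infty$. Hence $\E[Z]<\infty$, which implies (i).

\textit{Proof of (ii) and (iii).} Let $V_j$ be the last $n$ with $|\bar X_{j,n}-\mu_j|>\delta$, or zero if there is none. Let $D_j=\sup_n|\bar X_{j,n}-\mu_j|$. By Gaussian tail bounds, both have finite moments of all orders. So $V=\sum_jV_j(1+D_j)^2$ is integrable.

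Suppose that design $i$ is explored in a good iteration. If all designs are accurate, then $h_t\le C$, and so $U_t\le C/t$. Otherwise some $j\ne b$ is inaccurate, and line 6 gives
\begin{align*}
N_i/\hat\ell_i\le N_j/\hat\ell_j\le CV_j(1+D_j)^2 .
\end{align*}
In that case either $i$ is inaccurate and $N_i\le V_i$, or $i$ is accurate and $\hat\ell_i\le C$. Either way $N_i\le CV$. It follows that, for $i\ne b$,
\begin{align*}
N_i^{(T)}\le n_0+Z+CV+\sum_{t<T}\mathbf 1\{U_t\le C/t\}.
\end{align*}
The last sum, divided by $\log T$, has a bounded second moment. Thus $N_i^{(T)}/\log T$ is uniformly integrable. In particular, $\CR_T=O(\log T)$ on every instance, so the algorithm is uniformly good. Theorem \ref{thm-alloc}(i) gives the almost sure limit in (ii). Uniform integrability gives convergence in mean, and (iii) follows. \hfill$\square$

\begin{remark}\label{rem-cap}
If all means are distinct, Theorems \ref{thm-starve} and \ref{thm-main} also hold for the algorithm with $\kappa_t=\infty$. In the proof of Theorem \ref{thm-starve}, compute $\hat\ell_j$, $\hat H_t$ and $z_j$ with the artificial cap $\sqrt a$. At an exploration in a phase, a non-leader has either $N_j\le Aa$, so that $N_j/\sqrt a<a^{3/4}$, or an estimated gap of at least $d/2$, so that the cap is inactive. The values $\hat z_j$ are therefore unchanged, and the explored design still minimizes them. Step 5 needs only $p_tr_t\ge\theta\lambda/t$, which remains true. The proofs of Theorems \ref{thm-alloc} and \ref{thm-main} involve only $\mu$ and instances with one mean raised above the others, and these also have distinct means. \hfill$\square$
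\end{remark}

\end{document}
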